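# Near-Optimality of Bounded-Degree Policies in Multi-stage Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas, Iancu and Parrilo proved that affine disturbance-feedback policies are optimal for a class of one-dimensional minimax control problems, and that this fails in dimension two. We prove a counterpart of their theorem in every dimension. For any linear system with $d$ states and arbitrary convex costs and constraints, some polynomial policy of degree $(2d/\varepsilon)^{O(d)}$ costs no more than the best policy does when the disturbance sets are enlarged by the factor $1+\varepsilon$. The degree does not depend on the horizon, the number of controls, or the problem data. No stability, controllability or Lipschitz assumption is made. For polyhedral data, the policy is found by one linear program. We also show that the enlargement is necessary, and that the degree must grow with both $d$ and $1/\varepsilon$.

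## 1. Introduction.

Decision rules are a standard tool for sequential optimization under uncertainty. One fixes a simple functional form for the decisions and optimizes its coefficients in a single convex program. The basic question is how simple the form can be without a significant loss, and whether the answer deteriorates as the horizon grows. We study this question for the following problem.

**Problem 1.1.** Consider the system
$$x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad k=1,\dots,T,$$
with a given initial state $x_1\in\mathbb R^d$ and controls of any dimension. Each disturbance $w_k$ lies in a polytope $W_k\subset\mathbb R^d$. Choose controls $u_k$, depending on $w^k=(w_1,\dots,w_{k-1})$, to minimize
$$\sup_{w_1,\dots,w_T}\ \sum_{k=1}^{T+1}h_k(x_k,u_k).$$
The functions $h_k$ are convex and may take the value $+\infty$, so they include joint constraints on states and controls.

Policies affine in $w^k$ are widely used in robust optimization (Ben-Tal et al., 2004) and predictive control (Goulart et al., 2006). Bertsimas, Iancu and Parrilo (2010) proved that they are optimal, for every horizon, when $d=1$, the controls lie in fixed intervals, and the costs are convex in the state and linear in the control. Iancu et al. (2013) extended this one-dimensional theory through supermodularity. However, the 2010 paper also shows that a constraint on cumulative controls, which adds a second state, already destroys optimality. It lists multi-dimensional systems and mixed constraints as open directions.

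The same authors then proposed a hierarchy of polynomial policies, and found numerically that low degrees perform very well (Bertsimas, Iancu and Parrilo, 2011). Related families appear in Bampou and Kuhn (2011) and Guigues et al. (2020). For interval disturbances, interpolation at the extreme scenarios gives an optimal policy of degree $T$, which is as large as the scenario tree. Approximation guarantees for simpler rules mostly concern covering problems with sign restrictions, in two stages (Bertsimas and Goyal, 2012; El Housni and Goyal, 2021) or several (Bertsimas, Goyal and Sun, 2011; Thomä et al., 2022). To our knowledge, no degree independent of $T$ was known to achieve a prescribed accuracy in Problem 1.1, even for $d=2$.

Let $W_k^\rho$ be the dilation of $W_k$ by the factor $\rho$ about its centroid, and let $J^*(\rho)$ be the optimal value for these sets. Let $J^{(r)}$ be the optimal value for the original sets over polynomial policies of degree at most $r$. Our main result, Theorem 3.1, gives
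$$J^*(1)\ \le\ J^{(r)}\ \le\ J^*(1+\varepsilon)\qquad\text{for } r=(2d/\varepsilon)^{O(d)}.\tag{1}$$
Thus the degree that is needed is controlled by the state dimension and the accuracy alone.

Approximating the optimal feedback law stage by stage does not give (1), because errors and degrees both accumulate. Nor can old disturbances simply be dropped, since the system need not forget them. We use an induction on the dimension of the state instead. Over a stretch of time, either the state can be steered to a point that does not depend on the past, or some affine function of the state has bounded variation and can be eliminated. This is similar in spirit to Newman's (2002) induction on the width of a branching program, in property testing.

Section 2 sets up the dynamic programming formulation. Section 3 states the theorem and its consequences. Section 4 contains the proof and the lower bounds. Section 5 treats an inventory problem, and Section 6 concludes.

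## 2. Dynamic Programming Formulation.

The induction creates auxiliary problems, which are most easily described in the following form.

**Definition 2.1.** A *game of order $n$* consists of a budget $J\in\mathbb R$ and, for each stage $k=1,\dots,T$, a polytope $W_k$ of dimension at most $d$, a polytope $C_k$ of *moves*, and affine maps
$$\sigma_k,\tau_k:C_k\to\mathbb R^n,\qquad \omega_k:C_k\to W_k,\qquad g_k:C_k\to\mathbb R,$$
with $\sigma_1=\tau_T=0$. The move $m$ leads from the state $\sigma_k(m)$ at time $k$ to the state $\tau_k(m)$ at time $k+1$. It *answers* the disturbance $\omega_k(m)$ and costs $g_k(m)$.

The convention $\sigma_1=\tau_T=0$ is harmless, since conditions on the first and last states can be included in $C_1$ and $C_T$.

A *run* is a sequence of moves at consecutive stages whose states match. A *path* is a run over all stages with total cost at most $J$. The paths form a polytope $\mathcal P$. A map $w\mapsto(m_k(w))_k$ is *causal* if $m_k$ depends only on $w_1,\dots,w_k$. A *strategy* is a causal map from $\prod_kW_k$ to $\mathcal P$ with $\omega_k(m_k(w))=w_k$. Its values are its *plays*. The game is *solvable* if it has a strategy.

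Put $J_{T+1}(0)=0$ and $J_{T+1}=+\infty$ elsewhere, and let
$$J_k(x)=\max_{w\in W_k}\ \min\{g_k(m)+J_{k+1}(\tau_k(m)):\ m\in C_k,\ \sigma_k(m)=x,\ \omega_k(m)=w\}.$$
The maximum is attained at a vertex, so $J_k$ is convex and polyhedral.

A *position* is a pair $(x,\theta)$ of a state and a remaining budget. A move subtracts its cost from $\theta$. The *winning* positions at time $k$ form the polyhedron
$$X_k=\{(x,\theta):\theta\ge J_k(x)\}.$$
From a winning position, every disturbance can be answered by a move to a winning position. We call a run *safe* if all its positions are winning. The game is solvable exactly when $(0,J)\in X_1$. In that case it has a Borel strategy with safe plays, obtained by breaking ties lexicographically.

We use two standard facts.

**P1.** A nonnegative affine function on an $n$-dimensional polytope is at most $n+1$ times its value at the centroid. In particular, $-W\subset nW$ if $W$ has dimension $n$ and centroid $0$.

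**P2.** Let $Y$ be a polytope of positions at time $k$. Let $\beta$ be a polyhedral convex function of the position at time $l\ge k$, possibly taking the value $+\infty$. Suppose its minimum $\beta^*$ over the endpoints of runs from $Y$ is finite. Then there are affine functions $\phi_k,\dots,\phi_l$ such that $\phi_k\ge\beta^*$ on $Y$, $\phi_l\le\beta$ everywhere, and
$$\phi_j(\sigma_j(m),\theta)\le\phi_{j+1}(\tau_j(m),\theta-g_j(m))\qquad(m\in C_j,\ \theta\in\mathbb R).$$
In particular, all $\phi_j$ have the same coefficient of $\theta$. This is linear programming duality for the equations linking consecutive stages.

We also keep track of positivity certificates of the type introduced by Handelman (1988). Let $\mathcal H_r$ be the convex cone of functions on $\prod_kW_k$ generated by products of at most $r$ factors $\ell(w_k)$, where $\ell$ is affine and nonnegative on $W_k$. For a polytope $P$, write
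$$F\in_rP$$
if $\ell\circ F\in\mathcal H_r$ for every affine $\ell$ that is nonnegative on $P$. Such an $F$ is a polynomial map of degree at most $r$ with values in $P$.

**P3.** By Farkas' lemma, it suffices to check $F\in_rP$ on any system of inequalities describing $P$. The relation is therefore preserved under Cartesian products, intersections and affine maps.

**P4.** If $\pi_v\in\mathcal H_s$, $\sum_v\pi_v=1$ and $F_v\in_rP$, then $\sum_v\pi_vF_v\in_{r+s}P$.

The following rounding lemma, of Bernstein type, is proved in Section 7.1.

**Lemma 2.1.** Let $Z$ be a polytope of dimension at most $n$, and let $0<\alpha<1$. There are a point $c\in Z$, finitely many points $v\in Z$, and polynomials $\pi_v$ such that
$$\sum_v\pi_v(x)=1,\qquad\sum_v\pi_v(x)\,v=(1-\alpha)x+\alpha c\qquad(x\in Z).$$
Each $\pi_v$ is a nonnegative combination of products of at most $\lceil4n^6/\alpha^2\rceil+1$ affine functions that are nonnegative on $Z$.

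## 3. Near-Optimality of Polynomial Policies in $w^k$.

**Theorem 3.1.** There is an absolute constant $C$ with the following property. Let $d\ge1$, $0<\varepsilon\le1$ and $r=\lceil(2d/\varepsilon)^{Cd}\rceil$. Suppose that some policy for Problem 1.1 has cost at most $J\in\mathbb R$ for all $w\in\prod_kW_k^{1+\varepsilon}$. Then there are polynomial controls $q_k(w^k)$ and polynomial costs $z_k(w^k)$, of degree at most $r$, such that the resulting states satisfy
$$h_k\big(x_k(w^k),q_k(w^k)\big)\le z_k(w^k),\qquad\sum_{k=1}^{T+1}z_k(w^k)\le J$$
for all $w\in\prod_kW_k$.

Moreover, $J-\sum_kz_k\in\mathcal H_r$, and $\ell(x_k,q_k,z_k)\in\mathcal H_r$ for every affine $\ell$ that is nonnegative on the epigraph of $h_k$.

The theorem has two consequences.

- *Existential result.* Inequality (1) holds. All constraints are satisfied exactly, at every stage and for every disturbance sequence.
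- *Computational result.* When the $h_k$ are polyhedral, a policy satisfying the bound in (1) is found by a linear program. Its size is polynomial in the input for fixed $d$ and $\varepsilon$.

For the second statement, describe the epigraph of $h_k$ by inequalities $\ell_{k,i}\ge0$, and consider
$$(LP_r)\qquad\min\ J\quad\text{s.t.}\quad J-\sum_kz_k\in\mathcal H_r,\qquad\ell_{k,i}(x_k,q_k,z_k)\in\mathcal H_r\quad\forall\,k,i.$$
The variables are $J$ and the coefficients of $q_k$ and $z_k$. The coefficients of $x_k$ are affine in these variables. If the sets $W_k$ have $F$ facets in total, then $\mathcal H_r$ is generated by at most $(F+1)^r$ products. Matching coefficients therefore gives a linear program. For $r=1$, it is the affinely adjustable counterpart used by Bertsimas, Iancu and Parrilo (2010).

The guarantee can also be stated in terms of cost. Averaging policies shows that $J^*(\rho)$ is convex in $\rho$. When the values are finite, (1) gives
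$$J^{(r)}-J^*(1)\le\varepsilon\,\big(J^*(2)-J^*(1)\big).$$
If $x_1=0$, the centroids are zero, and the $h_k$ are nonnegative and positively homogeneous of degree $p$, then $J^{(r)}\le(1+\varepsilon)^pJ^*(1)$.

Finally, (1) extends to arbitrary compact convex $W_k$. Choose a polytope with the same centroid between $W_k$ and $W_k^{1+\varepsilon/3}$, and apply the theorem with $\varepsilon/3$.

## 4. Proof of Main Theorem.

We first construct polynomial paths that answer the disturbances only approximately. Section 4.1 states the induction on the order of the game. Sections 4.2 and 4.3 show how to eliminate a coordinate of bounded variation. Section 4.4 shows that such a coordinate exists unless the state can be erased, and Section 4.5 combines the two cases. Section 4.6 removes the remaining error with an affine policy.

### 4.1. Induction Hypothesis.

Fix $0<\alpha\le1/2$. Call a quantity *moderate* if it is at most $(d/\alpha)^C$ for an absolute constant $C$. Put $D_k=W_k-W_k$.

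**Definition 4.1.** For $r\ge1$ and $e=(e_1,\dots,e_T)\ge0$, an *$(r,e)$-strategy* is a causal map $m\in_r\mathcal P$ such that
$$\omega_k(m_k(w))-w_k\in_re_kD_k\qquad\text{for all }k.$$
We call $e_k$ the *error* at stage $k$. A scalar $e$ means the same error at all stages.

Every causal $m\in_r\mathcal P$, and in particular every constant path, has error at most $1$. A convex combination of such maps has the corresponding combination of errors.

**Proposition 4.1.** There is a moderate integer $R$ such that, for $0\le n\le d$, every solvable game of order $n$ has an $(r_n,\alpha_n)$-strategy, where
$$r_n=R^{n+1},\qquad\alpha_n=(8n+1)\alpha.$$

Let $s$ be the degree in Lemma 2.1 for dimension $d+5$. It is moderate, and we take $R\ge s$.

For $n=0$, let $m_k^v$ be a cheapest move answering $v\in W_k$. Solvability means that $\sum_k\max_vg_k(m_k^v)\le J$. Apply Lemma 2.1 to $W_k$, and put $m_k(w)=\sum_v\pi_v(w_k)m_k^v$. By P3 and P4, this is an $(s,\alpha)$-strategy.

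In Sections 4.2–4.5, we fix $n\ge1$ and assume the proposition for order $n-1$.

### 4.2. Construction of the Policy for Monotone Counters.

Consider a solvable game without costs, with states $(\xi,p)\in\mathbb R^{n-1}\times\mathbb R^3$, initial state $0$, and a free final state. Suppose that every move leads from some $(\xi,p)$ to some $(\xi',p')$ with
$$0\le p\le p'\le\mathbf 1.$$
We call the coordinates of $p$ *counters*. A *shifted run* is a sequence of moves $m_k$ and shifts $\Lambda_k\in\mathbb R^3$ such that
$$\xi'_k=\xi_{k+1},\qquad p'_k+\Lambda_k=p_{k+1}+\Lambda_{k+1}.\tag{2}$$
If its first stage is $a$, it *starts from* $(\xi_a,p_a+\Lambda_a)$. Its *progress* is $\sum_k\mathbf 1^T(p'_k-p_k)$.

**Lemma 4.1.** Let $0<\eta\le1$, with $1/\eta$ moderate. There is a causal shifted run over all stages, starting from $0$, such that
$$(m_k,\Lambda_k)\in_rC_k\times[-\eta,\eta]^3,\qquad\omega_k(m_k)-w_k\in_r(\alpha_{n-1}+3\alpha)D_k,$$
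where $r/r_{n-1}$ is moderate.

*Proof.* Delete all moves that do not end in a winning state. The remaining moves still form polytopes. Put
$$\delta=(\alpha\eta/10)^2,\qquad N=\lceil6/(\alpha^2\delta)\rceil.$$
We describe a random procedure with at most $N$ phases, and then take its expectation.

*The inner game.* A phase begins at a time $a$, with a winning state $(\xi,p)$ and a shift $\lambda$. For the first phase, $a=1$ and the other data are zero. Call a shifted run on stages $a,\dots,b$, starting from $(\xi,p+\lambda)$, *tame* if
$$\|\Lambda_k-\lambda\|_\infty\le\delta\quad(a\le k\le b),\qquad\lambda^T(\Lambda_b-\lambda)\le0.\tag{3}$$
The second condition is Blackwell's (1956) rule for approachability. Every ordinary run from $(\xi,p)$, with the constant shift $\lambda$, is tame.

Let $b$ be the first stage for which some tame run on $a,\dots,b$ has progress at least $\delta$. Fix such a run, and call it the *forced run*. If there is no such stage, put $b=T+1$.

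If $b>a$, define an *inner game* on stages $a,\dots,b-1$, whose state is $\xi$ alone. Its moves are those with
$$p\le p_k\le p'_k\le p+\delta\mathbf 1,$$
and its first move must have $\xi_a=\xi$. Each of its runs becomes a shifted run from $(\xi,p+\lambda)$ on setting
$$\Lambda_k=\lambda+\sum_{j=a}^{k-1}(p'_j-p_j)-(p_k-p).\tag{4}$$
The total cost of the inner game is $\lambda^T(\Lambda_{b-1}-\lambda)$, which is a sum of affine functions of the moves. Its budget is $0$.

Ordinary runs from $(\xi,p)$ make progress less than $\delta$ on these stages, so they are inner paths. Hence the inner game is solvable, and it has order $n-1$.

By (4), an inner path with progress at most $\delta$ is tame. No inner path has progress at least $\delta$. Otherwise, a convex combination with an ordinary run would have progress exactly $\delta$, contradicting the choice of $b$. Thus *every inner path is tame*.

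Let $m(w)$ be an $(r_{n-1},\alpha_{n-1})$-strategy for the inner game. Let $E$ map an inner path to its final data $(\xi'_{b-1},p'_{b-1},\Lambda_{b-1})$. The image of the inner path polytope under $E$ has dimension at most $d+5$. Apply Lemma 2.1 to this image, and choose an inner path $\bar m$ with $E(\bar m)=c$.

> **Algorithm 1. One phase.**
>
> 1. If $b\le T$, toss a coin with probability $\alpha$ of heads. On heads, follow the forced run and go to step 4.
> 2. On stages $a,\dots,b-1$, use the inner path $(1-\alpha)m(w)+\alpha\bar m$. Draw a point $v$ with probability $\pi_v(E(m(w)))$. If $b=a$, just put $v=(\xi,p,\lambda)$.
> 3. If $b\le T$, round $w_b$ to a random point $u\in W_b$ by Lemma 2.1. From the state in $v$, make a move answering $u$, fixed in advance for each pair $(v,u)$. Give it the shift in $v$.
> 4. If $b<T$, begin the next phase at time $b+1$, with the final state and the shift of the move at stage $b$.

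If stages remain after $N$ phases, we say that the procedure *overflows*. It then finishes with a fixed ordinary run, keeping the current shift. Define $(m_k(w),\Lambda_k(w))$ as the expectation of the move and shift used at stage $k$.

*Feasibility and degree.* By (3), each phase increases $\|\lambda\|_2^2$ by at most $3\delta^2$. All shifts are therefore bounded in the maximum norm by
$$\delta\sqrt{3N}+\delta\le\eta.$$
The conditional mean of $v$ in step 2 equals the final data of the path used there. All other transitions match exactly. Hence the expectations satisfy (2).

The procedure is causal and has finitely many histories. The data with which a phase begins are determined by the history, and only the probabilities of the histories depend on $w$. These probabilities lie in $\mathcal H_{Ns(r_{n-1}+1)}$. By P4, the first assertion holds with $r=3Nsr_{n-1}$.

*Overflow.* For a complete history, let $F$ be the number of heads and $G$ the number of tosses. The quantity $\mathbf 1^T(p+\lambda)$ starts at $0$, never decreases from one phase to the next, and is at most $6$. Each head increases it by at least $\delta$. Thus $F\le6/\delta\le\alpha^2N$.

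Overflow implies $G=N$, and $\mathbb E[F-\alpha G]=0$ for every $w$. Therefore
$$\alpha-\mathbb P(\text{overflow})=\mathbb E\Big[\Big(\alpha-\frac F{\alpha N}\Big)+\Big(\frac GN-\mathbf 1_{\text{overflow}}\Big)\Big]\in\mathcal H_r,\tag{5}$$
because both brackets are nonnegative constants on each history.

*Error.* Condition on the history at the beginning of the phase that contains stage $k$. The stages of a phase are determined before its coin is tossed. The conditional mean of $\omega_k(m_k)-w_k$ therefore satisfies the relation $\in_{r_{n-1}}(\alpha_{n-1}+2\alpha)D_k$. Here one $\alpha$ accounts for the coin, and the other for $\bar m$ or for rounding $w_b$. On histories that overflow before stage $k$, the error is at most $1$. Summing over histories and using (5) gives the second assertion. ∎

### 4.3. Elimination of a Slow Coordinate.

**Definition 4.2.** A solvable game has a *slow coordinate* if, for a moderate $K\ge1$, there are affine functions $y_2,\dots,y_T$ of the state, a partition of $\{2,\dots,T\}$ into $L\le K$ intervals $I_i$, and paths $m^{i,\pm}$ with states $x_j^{i,\pm}$, such that:

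(a) $y_j(x_j^{i,+})-y_j(x_j^{i,-})=1$ for all $j\in I_i$;

(b) with $y_1=y_{T+1}=0$, all plays of some strategy satisfy
$$\sum_{j=1}^T|y_{j+1}(x_{j+1})-y_j(x_j)|\le K.$$

**Lemma 4.2.** A game of order $n$ with a slow coordinate has an $(r,\alpha_{n-1}+4\alpha)$-strategy, where $r/r_{n-1}$ is moderate.

*Proof.* Apply P2 with $Y=\{(0,0)\}$ and $\beta=-\theta$ at time $T+1$. It shows that we can add telescoping affine terms to the costs so that $g_k\ge0$ on $C_k$ and some path $m^0$ has cost zero. We adjust the budget accordingly, so that $J\ge0$.

For $j\in I_i$, put $\Delta_j=x_j^{i,+}-x_j^{i,-}$. Choose a linear map from $\mathbb R^n$ onto $\mathbb R^{n-1}$ with kernel $\mathbb R\Delta_j$, and let $\xi$ be the image of the state at time $j$. At times $1$ and $T+1$, put $\xi=0$.

Form a game with states $(\xi,p)$. Its moves are the triples $(m,p,p')$ with $m\in C_k$, $0\le p\le p'\le\mathbf 1$, and
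$$y_k(\sigma_k(m))=K(p^1-p^2),\qquad y_{k+1}(\tau_k(m))=K(p'^1-p'^2),\qquad g_k(m)=J(p'^3-p^3).$$
The counters record the upward variation of $y$, its downward variation, and the cost. This game is solvable by (b). Apply Lemma 4.1 with
$$\kappa=\frac\alpha{8K},\qquad\eta=\frac\kappa{4K}.$$

By (2), the resulting moves have total cost at most $(1+\eta)J$. With $\chi_k=K(\Lambda_k^1-\Lambda_k^2)$, they also satisfy
$$\sigma_k(m_k)-\tau_{k-1}(m_{k-1})=(\chi_{k-1}-\chi_k)\Delta_k.\tag{6}$$
We cancel these jumps by moving weight between $m^{i,-}$ and $m^{i,+}$. Put
$$t_k^i=(1-\alpha)\sum_{j\in I_i,\ j\le k}(\chi_j-\chi_{j-1}).$$
The sum telescopes, so $|t_k^i|\le4K\eta=\kappa$. Define
$$\tilde m_k=(1-\alpha)m_k+\sum_{i=1}^L\big[(\kappa+t_k^i)m_k^{i,+}+(\kappa-t_k^i)m_k^{i,-}\big]+(\alpha-2L\kappa)m_k^0.$$
This is a convex combination of moves, and it is causal. By (6), consecutive states match. Since the costs are nonnegative, the total cost is at most
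$$(1-\alpha)(1+\eta)J+4L\kappa J\le J.$$
Thus $\tilde m$ is a path. The added moves have total weight $\alpha$, so the error increases by at most $\alpha$. Finally, $\tilde m$ is an affine function of $(m_k,\Lambda_k)_k$, so P3 supplies the certificates. ∎

### 4.4. Erasing the State.

Let $k\le l$, and let $Y\subset X_k$ be a nonempty polytope with centroid $c$. A run on stages $k,\dots,l-1$ is *admissible* if it starts in $Y$ and ends in $X_l$. We say that $Y$ is *erasable by time $l$* if one state $x^*$ can be reached by an admissible run from every position in $(1-\alpha)Y+\alpha c$. The remaining budgets at the end may differ.

**Lemma 4.3.** Suppose that $Y$ is not erasable by time $l$. Then there are affine functions $y_k,\dots,y_l$ of the state, and a partition of $\{k,\dots,l\}$ into a moderate number of intervals, such that:

1. for each interval, two safe runs from $Y$ have values of $y_j$ that differ by exactly $1$, in the same order, throughout the interval;
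2. along admissible runs, $y_j(x_j)$ has a moderate bound on its absolute value and on its total variation.

*Proof.* For $v\in Y$, let $F(v)$ be the set of final states of admissible runs from $(1-\alpha)v+\alpha c$. These are nonempty polytopes in $\mathbb R^n$ with empty intersection. By Helly's theorem, $F(v_0),\dots,F(v_n)$ have empty intersection for some $v_0,\dots,v_n$. Separating their product from the diagonal gives linear functions $\beta_i$ with
$$\sum_i\beta_i=0,\qquad\sum_i\min_{F(v_i)}\beta_i>0.$$

*Monotone functions of the position.* Apply P2 to the starting point $(1-\alpha)v_i+\alpha c$ and to the function that equals $\beta_i(x)$ on $X_l$ and $+\infty$ elsewhere. We obtain affine functions $\phi_j^i$ that are nondecreasing along all runs. Write $\Phi_j=\sum_i\phi_j^i$. Then
$$\Phi_l\le0\ \text{ on }X_l,\qquad(1-\alpha)\sum_i\phi_k^i(v_i)+\alpha\Phi_k(c)>0.\tag{7}$$
Since $X_l$ is unbounded above in $\theta$, the coefficient of $\theta$ in $\phi_j^i$ is $-\gamma_i$ for some $\gamma_i\ge0$. Also, $\Phi_j\le0$ along admissible runs, and in particular $\Phi_k\le0$ on $Y$.

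Replace each $v_i$ by a maximizer of $\phi_k^i$ on $Y$. This preserves (7). Rescale so that $\sum_i\phi_k^i(v_i)=1$. Then
$$1-\Phi_k=\sum_i\big(\phi_k^i(v_i)-\phi_k^i\big)$$
is a sum of nonnegative functions on $Y$, and its value at $c$ is less than $1/\alpha$. By P1, it is at most $B=(n+2)/\alpha$ on $Y$. Consequently, along an admissible run, $\phi_j^i-\phi_k^i(v_i)$ starts in $[-B,0]$ and increases by at most $B$.

*Removing the dependence on the budget.* Let $S$ be the largest final slack $\theta-J_l(x)$ of an admissible run. At the end of a run attaining it, $(x,\theta-S)\in X_l$. Hence
$$-B+S\sum_i\gamma_i\le\Phi_l(x,\theta-S)\le0,$$
so $\gamma_iS\le B$ for every $i$.

Apply P2 to $Y$ and the function $J_l(x)-\theta$, and change signs. This gives affine functions $\psi_j$, with coefficient $1$ for $\theta$, that are nonincreasing along runs and lie in $[0,S]$ along admissible runs. The functions
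$$f_j^i=\phi_j^i-\phi_k^i(v_i)+\gamma_i\psi_j$$
depend only on the state. Along an admissible run, each has total variation at most $2B$ and absolute value at most $4B$.

*A persistent gap.* Choose a safe run from each $v_i$, with positions $(x_j^i,\theta_j^i)$. At time $j$, let $i'$ minimize $\psi_j(x_j^{i'},\theta_j^{i'})$. Then
$$\sum_i\big[f_j^i(x_j^i)-f_j^i(x_j^{i'})\big]\ge\sum_i\phi_j^i(x_j^i,\theta_j^i)-\Phi_j(x_j^{i'},\theta_j^{i'})\ge1.$$
So at each time, one of the gaps $G_j^{i,i'}=f_j^i(x_j^i)-f_j^i(x_j^{i'})$ is at least $1/(n+1)$.

Select such a gap at time $k$. Keep it until it falls below $1/(2n+2)$, and then select again. There are $(n+1)^2$ gaps, each of variation at most $4B$, so there are at most $8B(n+1)^3$ changes. While the pair $(i,i')$ is selected, put
$$y_j=f_j^i/G_j^{i,i'}.$$
Assertion 1 holds by construction. For assertion 2, the numerator and the denominator have moderate size and variation, the denominator is at least $1/(2n+2)$, and the number of changes is moderate. ∎

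### 4.5. Completion of the Induction.

While the state is being erased, the moves ignore the actual disturbances. We first make this period short with respect to arbitrary weights $\mu_k>0$ on the stages.

**Lemma 4.4.** Let $a\le T$ and $(x_a,\theta_a)\in X_a$. There are a time $l>a$, a fixed position $(x^*,\theta^*)\in X_l$, and a causal polynomial run on stages $a,\dots,l-1$ from $x_a$ to $x^*$, of cost at most $\theta_a-\theta^*$, whose errors satisfy
$$\sum_{k=a}^{l-1}\mu_ke_k\le(\alpha_{n-1}+7\alpha)\sum_{k=a}^{l-1}\mu_k.$$
The constraints and the error bounds hold in the sense of $\in_r$, where $r/r_{n-1}$ is moderate.

*Proof.* Let $Y_k$ be the polytope of winning positions at time $k$ that can be reached from $(x_a,\theta_a)$. Put $M_k=\mu_a+\dots+\mu_{k-1}$. Let $l(k)$ be the last time $l\le T+1$ with $M_l\le(1+\alpha)M_k$.

Let $b>a$ be the first time such that $Y_b$ is erasable by time $l(b)$. It exists, because $T+1$ has this property. Put $l=l(b)$, let $x^*$ be the common final state, and put $\theta^*=J_l(x^*)$. Let $a'$ be the last time with $M_{a'}\le\alpha M_b$, so that $a\le a'<b$. Fix a run $\bar m$ from $(x_a,\theta_a)$ to the centroid of $Y_b$.

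We seek a run of the form $(1-\alpha)m+\alpha\bar m$ on stages $a,\dots,b-1$, followed by a *recovery run* to $x^*$ on stages $b,\dots,l-1$. The choice of $m$ and of the recovery is itself a game of order $n$:

- If $a'>a$, the moves $m_a,\dots,m_{a'-1}$ are merged into one opening move, with disturbance set $\{0\}$.
- Stages $a',\dots,b-1$ keep their moves, disturbances and costs.
- The recovery run is included in the move at stage $b-1$. Its cost, divided by $1-\alpha$, is added to the cost of that move.
- The initial state is $x_a$, and the budget is $(\theta_a-\theta^*-\alpha\,\mathrm{cost}(\bar m))/(1-\alpha)$.

By erasability, every run $m$ from $(x_a,\theta_a)$ into $Y_b$ extends to a path of this game. Safe play, against fixed fictitious disturbances before time $a'$, therefore gives a strategy.

We claim that this game has a slow coordinate. Its interior times are $\max(a',a+1),\dots,b-1$. Cover them by consecutive blocks $\{k,\dots,l(k)\}$. From the second block on, the starting times satisfy $\alpha M_b<M_k\le M_b$, and $M_k$ grows by more than the factor $1+\alpha$ from one block to the next. There are thus at most $2+\log_{1+\alpha}(1/\alpha)$ blocks.

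By the choice of $b$, Lemma 4.3 applies to $Y_k$ on each block. Its safe runs can be extended backward to $(x_a,\theta_a)$, and continued safely or truncated so as to end at time $b$. They then extend to paths, which gives Definition 4.2(a). On each block, a safe play is an admissible run, or the beginning of one. This gives Definition 4.2(b), including the jumps between blocks and at the two ends.

Now apply Lemma 4.2. After mixing with $\bar m$, the error on stages $a',\dots,b-1$ is at most $\alpha_{n-1}+5\alpha$. On the other stages it is at most $1$, and their total weight is
$$M_{a'}+(M_l-M_b)\le2\alpha M_b.$$
This proves the stated bound. ∎

*Proof of Proposition 4.1.* Start from $(0,J)$ and apply Lemma 4.4 repeatedly until time $T+1$. Each piece starts at a position that does not depend on $w$, so concatenation does not increase the degree. Choose a moderate $R\ge s$ that bounds the ratio $r/r_{n-1}$ in Lemma 4.4 for all $n\le d$.

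Let $\mathcal E\subset[0,1]^T$ be the convex set of vectors $e$ for which an $(r_n,e)$-strategy exists. We have shown that, for every positive probability vector $\mu$, some $e\in\mathcal E$ satisfies
$$\mu^Te\le\alpha_{n-1}+7\alpha=\alpha_n-\alpha.$$
Suppose that no $e\in\mathcal E$ had all its coordinates below $\alpha_n$. Separation would give a probability vector $\mu$ with $\mu^Te\ge\alpha_n$ on $\mathcal E$. A small perturbation making $\mu$ positive would then contradict the last display. ∎

### 4.6. Proof of Theorem 3.1.

It remains to remove the error. For this we need an affine policy that handles a fraction of the disturbances independent of the horizon. The following statement is proved in Section 7.2.

**Proposition 4.2.** Consider a solvable game of order $d$ in which every $W_k$ has centroid $0$. There is a causal affine map $\hat m:\prod_kW_k\to\mathcal P$ with
$$\omega_k(\hat m_k(w))=w_k/K_0,\qquad K_0=4\pi d^2(2d+1)^2.$$

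*Proof of Theorem 3.1.* Let $c_k$ be the centroid of $W_k$, and put $W'_k=(1+\varepsilon)(W_k-c_k)$. Put also $w_0=c_0=0$ and $W'_0=\{0\}$.

Evaluate the given policy on the finitely many vertices of $\prod_kW_k^{1+\varepsilon}$. For $k=0,\dots,T$, let $C_k$ be the convex hull of the resulting tuples
$$(w,x,u,z)=\big(w_k,\ x_{k+1},\ u_{k+1},\ h_{k+1}(x_{k+1},u_{k+1})\big).$$
Define
$$\sigma_k=x-w,\qquad\tau_k=A_{k+1}x+B_{k+1}u,\qquad\omega_k=w-c_k,\qquad g_k=z,$$
except that $\sigma_0=\tau_T=0$. With budget $J$ and disturbance sets $W'_k$, this is a game of order $d$. It is solvable: replace each disturbance independently by a random vertex with that mean, and take expectations. By convexity, $z\ge h_{k+1}(x,u)$ on $C_k$.

Put $\beta=\varepsilon/(1+\varepsilon)$, and choose $\alpha$ so that
$$(8d+1)(d+1)K_0\,\alpha=\beta.$$
Proposition 4.1 gives an $(r,\alpha_d)$-strategy $m$ with $r=(2d/\varepsilon)^{O(d)}$. By P1, $W'_k-W'_k\subset(d+1)W'_k$. The residual therefore satisfies
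$$\rho_k(w):=w_k-\omega_k(m_k(w))\in_r(\beta/K_0)W'_k.$$
It follows that the causal map
$$(1-\beta)\,m(w)+\beta\,\hat m\Big(\frac{(1-\beta)K_0}{\beta}\,\rho(w)\Big)$$
satisfies the relation $\in_r\mathcal P$ and answers exactly the disturbance $(1-\beta)w$.

Substitute $(1+\varepsilon)(w_k-c_k)$ for each $w_k$. The result is a trajectory of the original system for every $w\in\prod_kW_k$. Its $u$ and $z$ coordinates are the required polynomials, and the relation $\in_r\mathcal P$ gives all the stated certificates. ∎

### 4.7. Counterexamples for Potential Extensions.

One may ask whether the degree can be made independent of $\varepsilon$ or of $d$, and whether the enlargement is needed when $d=1$.

**Proposition 4.3.**

1. For $d=2$, the guarantee (1) can require degree $\lfloor1/\varepsilon\rfloor$, and exact optimality can require degree $T$.
2. For $\varepsilon=1$, the guarantee (1) can require degree at least $d/16$.
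3. For $d=1$, with linear costs and mixed polyhedral constraints, exact optimality can require degree $\Omega(\log T/(\log\log T)^2)$.

*Proof.* (1) Let $x_k=(a_k,b_k)$, with $x_1=(1,1)$, $a_{k+1}=u_k$ and $b_{k+1}=w_k$. There are no costs, and the constraint is
$$(a_k,b_k,u_k)\in\operatorname{conv}\{(a,b,ab):a,b=\pm1\}.$$
The policy $u_k=a_kb_k$ is feasible for disturbances in $[-1,1]$. Take $W_k=[-\rho,\rho]$ with $\rho=1/(1+\varepsilon)$.

For any signs $s,s'$, the constraint implies $ss'u_k\ge sa_k+s'b_k-1$. On the scenario $w_k=\rho s_k$, every feasible policy therefore satisfies
$$s_1\cdots s_T\,u_{T+1}\ge1-T(1-\rho).$$
The right side is positive when $T\varepsilon\le1$, including the case $\varepsilon=0$. A polynomial of degree less than $T$ is orthogonal to $s_1\cdots s_T$, so $u_{T+1}$ has degree at least $T$.

(2) Let $T=1$ and $x_2=w_1\in[-\frac12,\frac12]^d$. Require the final control $(u_v)$ to be a probability vector on $\{\pm1\}^d$ with mean $x_2$. This remains feasible after doubling the disturbance set. For a uniformly random $s\in\{\pm1\}^d$, a feasible policy satisfies
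$$\sum_v\mathbb E\big[u_v(s/2)\,v^Ts\big]=d/2.$$
A polynomial $\varphi$ of degree $r$ on the discrete cube satisfies $\|\varphi\|_2\le e^r\|\varphi\|_1$ (O'Donnell, 2014, Theorem 9.22). If $\varphi$ is a probability density, the Jensen and Cauchy–Schwarz inequalities give
$$\exp\big(\tfrac14\mathbb E[\varphi\,v^Ts]\big)\le\mathbb E\big[\varphi\,e^{v^Ts/4}\big]\le e^{r+d/16}.$$
Apply this to each nonzero $u_v(s/2)$, normalized by its mean. Summing gives $d/2\le4r+d/4$.

(3) Let $T=2^n-1$, $x_1=0$ and $x_{k+1}=x_k+w_k$, with $w_k\in[0,1]$. The state costs are
$$\sum_{k=2}^{T+1}x_k=\sum_{t=1}^T(T+1-t)w_t.$$
Put $c_j=\sum_{t\le j}(T+1-t)$, a strictly concave sequence. The state costs are at most its linear interpolation at $x_{T+1}$, with equality on the scenarios $1^j0^{T-j}$.

Let $\chi_j=\pm1$ be the parity of the binary digits of $j$. The final control $(u,z)$ costs $z$ and must satisfy
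$$(x_{T+1},u,z)\in\operatorname{conv}\{(j,\chi_j,-c_j):0\le j\le T\}.$$
The optimal value is $0$. By strict concavity, every optimal policy has $u(1^j0^{T-j})=\chi_j$. It also has $|u|\le1$ on the whole cube.

Up to relabeling, $u$ thus computes the decision version of ordered search on $2^n$ items. Bun and Voronova (2023) proved that a polynomial which is bounded on the cube and approximates this function to constant error has degree $\Omega(n/\log^2n)$. ∎

Part 3 shows that the exact result of Bertsimas, Iancu and Parrilo (2010) does not extend to mixed constraints, even if affine policies are replaced by those of any fixed degree.

## 5. An Application in Inventory Management.

The counterexample of Bertsimas, Iancu and Parrilo (2010) is modeled on the flexible commitment contracts of Ben-Tal et al. (2005). We consider that model with a spot market added.

Before the season, a retailer chooses a vector of commitments from a polytope. In each period she places a contract order, subject to bounds on that order and on cumulative orders. The costs of the commitments and of each order are nonnegative, polyhedral, and jointly convex in the commitments and that order. She may also buy or dispose of stock outside the contract, at a cost $G_k\ge0$ per unit.

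Demand is then revealed in an interval of half-width $\hat w_k$. The resulting inventory $x$ costs $\max\{H_kx,-B_kx\}$. Suppose that the problem is feasible, and choose units so that $H_k,B_k\ge1$ and $H_k,B_k,G_k\le\Lambda$.

**Proposition 5.1.** For $0<\varepsilon\le1$, the program $(LP_r)$ with $r=(2\Lambda/\varepsilon)^{O(1)}$, and with the commitments as additional variables, finds commitments and a policy whose worst-case cost is at most $1+\varepsilon$ times the optimum. Both costs refer to the same demand intervals, and $r$ is independent of $T$.

*Proof.* The commitments enter $(LP_r)$ linearly, so it suffices to bound its value when they are fixed optimally. The state then consists of inventory and cumulative orders, so $d=2$.

Whatever the stock before demand, one endpoint of the demand interval causes an inventory cost of at least $\hat w_k$. Hence $J^*(1)\ge\sum_k\hat w_k$.

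Enlarge the intervals by the factor $1+\varepsilon'$. Each demand is now an original demand plus an excess of absolute value at most $\varepsilon'\hat w_k$. Follow an optimal policy for the original demands, and cancel each excess on the spot market one period later. This gives
$$J^*(1+\varepsilon')\le J^*(1)+2\Lambda\varepsilon'\sum_k\hat w_k\le(1+2\Lambda\varepsilon')J^*(1).$$
Apply Theorem 3.1 with $\varepsilon'=\varepsilon/(2\Lambda)$. ∎

Without the spot market, guarantee (1) still holds with degree $(2/\varepsilon)^{O(1)}$. For a supply network, it holds with $d$ equal to the number of stock and pipeline variables.

## 6. Conclusions. Future Directions.

We have shown that polynomial policies approach optimality at a rate that depends only on the state dimension, and that a fixed level of a linear programming hierarchy finds them. The result is structural. Our bound on the degree is much too large to guide a numerical implementation.

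The main open question is the true degree. For $d\ge2$, it lies between $\Omega(d+1/\varepsilon)$ and $(2d/\varepsilon)^{O(d)}$. The proof loses a polynomial factor for each coordinate that it eliminates, and we do not know whether a bound polynomial in $d$ is possible. A second question concerns uncertainty sets that couple different periods. Our rounding and restarting steps both use the product structure.

## 7. Appendix.

### 7.1. Proof of Lemma 2.1.

The case of a single point is trivial. By John's theorem, we may assume that $Z\subset\mathbb R^n$ contains the Euclidean unit ball and lies in the ball of radius $n$. We take $c=0$.

For $x\in Z$, let $S_0,\dots,S_N$ be independent random vectors, each equal to $\pm n^2\mathbf e_i$ with probability $(1\pm x_i/n)/(2n)$. Their mean is $x$. Take $N=\lceil4n^6/\alpha^2\rceil$. Let $\bar S$ be the average of $S_1,\dots,S_N$, and let $\tilde S$ be the average of all $N+1$ vectors.

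For polynomials in $x$, write $F\preceq G$ if $G-F$ is a nonnegative combination of products of at most $N+1$ affine functions nonnegative on $Z$. Let $\Pi$ be the Euclidean projection onto $Z$, and put $\rho(y)=y-\Pi y$. The map $\rho$ is 1-Lipschitz. For each $y$, the affine function
$$x\mapsto\rho(y)^T(y-x)-\|\rho(y)\|^2$$
is nonnegative on $Z$. Hence
$$\mathbb E\|\rho(\bar S)\|^2\preceq\mathbb E\,\rho(\bar S)^T(\bar S-S_0)=\mathbb E\,\big(\rho(\bar S)-\rho(\tilde S)\big)^T(\bar S-S_0)\preceq\frac{4n^4}{N+1}.$$
The equality follows from exchangeability. The last bound holds for each outcome, because $\bar S-\tilde S=(\bar S-S_0)/(N+1)$.

Put $\gamma=\alpha/n$. The right side is at most $\gamma^2$, and $|\rho_i|\le\gamma/2+\|\rho\|^2/(2\gamma)$. Thus $\mathbb E|\rho_i(\bar S)|\preceq\gamma$.

For each value $y$ of $\bar S$, give the point $\Pi y$ the weight $(1-\alpha)\mathbb P(\bar S=y)$. Give the points $\pm\mathbf e_i$ the weights
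$$\tfrac12\big(\gamma\pm(1-\alpha)\,\mathbb E\rho_i(\bar S)\big).$$
These weights have the required form. They sum to $1$, and their barycenter is $(1-\alpha)x$. ∎

### 7.2. Proof of Proposition 4.2.

Add the accumulated cost to the state, so that the game has order $d+1$ and no costs. Put $N=2d+1$.

By P1, $W_k\cap(-W_k)\supset W_k/d$. An Auerbach basis of this symmetric set gives coordinates in which $W_k$ contains the unit cube $[-1,1]^{\dim W_k}$ and lies in $d^2$ times that cube. It therefore suffices to find an affine strategy for disturbances with all coordinates bounded by $1/(4\pi N^2)$.

Index the disturbance coordinates of stage $k$ by $j\in\mathcal J_k$. Describe $C_k$ by affine inequalities $\ell_i\ge0$, $i\in\mathcal I_k$. In this section, primes denote linear parts.

*Step 1: duality.* A *response* to $j\in\mathcal J_k$ is a sequence $\zeta$ of vectors in the move spaces that vanishes before stage $k$, satisfies the homogeneous matching equations, and has $\omega'(\zeta)$ equal to the $j$-th unit vector. The difference of two suitable plays is a response. Call a path *nominal* if it answers $w=0$.

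We seek a nominal path $\bar m$ and responses $\zeta^j$ with
$$\sum_j|\ell'_i(\zeta^j)|\le4\pi N^2\,\ell_i(\bar m)\qquad\text{for all }i.$$
Then $\bar m+\sum_jw_j\zeta^j$ is the required strategy. By linear programming duality, it suffices to satisfy each nonnegative combination of these inequalities. Absorbing the multipliers into the $\ell_i$, we must show that
$$\sum_jV_j\le4\pi N^2S,\tag{8}$$
where $V_j$ is the minimum of $\sum_i|\ell'_i(\zeta)|$ over responses to $j$, and $S$ is the maximum of $\sum_i\ell_i$ over nominal paths.

If $w$ is random with mean zero and $m$ is the corresponding play, then $\mathbb Em$ is nominal. Since $\ell_i(m)\ge0$,
$$\mathbb E\sum_i|\ell'_i(m-\mathbb Em)|\le2S.\tag{9}$$

A *dual sequence starting at $a$* consists of vectors $p_k\in\mathbb R^{d+1}$ and scalars $q_j,s_i$ for the stages $k\ge a$, with $p_{T+1}=0$ and
$$\sum_{i\in\mathcal I_k}s_i\ell'_i=p_k^T\sigma'_k+\sum_{j\in\mathcal J_k}q_j\omega'_j-p_{k+1}^T\tau'_k\qquad(k\ge a).\tag{10}$$
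We extend it by zeros before stage $a$. By duality again, $V_j$ is the maximum of $q_j$ over dual sequences that start at the stage of $j$ and have all $|s_i|\le1$.

*Step 2: a random disturbance.* Take any finite family of dual sequences, padded with zero sequences so that it has at least $N$ members. Collect their entries into vectors $\mathbf q_j,\mathbf s_i$, and let $P_k$ be the matrix whose columns are their vectors $p_k$. We claim that
$$\sum_j\|\mathbf q_j\|\le2NS\max_i\|\mathbf s_i\|.\tag{11}$$

Choose an $N$-dimensional subspace $U_k$ containing the rows of $P_k$ and the vectors $\mathbf q_j$, $j\in\mathcal J_k$. Let $\Pi_k$ be the coordinate projection onto the sequences that have started by stage $k$. Then (10) holds for the whole family, with $P_{k+1}\Pi_k$ in place of $P_{k+1}$.

Composing $\Pi_k$ with the orthogonal projection onto $U_{k+1}$ gives a contraction from $U_k$ to $U_{k+1}$. Every such contraction is an average of isometries. Starting from a uniform unit vector in $U_1$ and applying independent random isometries, we obtain vectors $\vartheta_k$, uniform on the unit spheres of $U_k$, with
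$$\mathbb E[P_{k+1}\vartheta_{k+1}\mid\vartheta_1,\dots,\vartheta_k]=P_{k+1}\Pi_k\vartheta_k.$$

For $j\in\mathcal J_k$, put $w_j=\mathbf q_j^T\vartheta_k/\|\mathbf q_j\|$, or $w_j=0$ if $\mathbf q_j=0$. This disturbance has mean zero and lies in the cube. Let $m$ be the play.

Combine the equations (10) with the weights $\vartheta_k$, apply them to $m_k-\mathbb Em_k$, take expectations, and sum over $k$. The state at time $k+1$ depends only on $\vartheta_1,\dots,\vartheta_k$, so the state terms cancel. What remains is
$$\frac1N\sum_j\|\mathbf q_j\|=\mathbb E\sum_k\sum_{i\in\mathcal I_k}(\mathbf s_i^T\vartheta_k)\,\ell'_i(m_k-\mathbb Em_k).$$
Together with (9), this proves (11).

*Step 3: a quadratic inequality.* Fix $\Gamma>2NS$. The vectors $(\|\mathbf q_j\|^2,\|\mathbf s_i\|^2)_{j,i}$ obtained from finite families form a convex cone. Also,
$$\Big(\sum_j\|\mathbf q_j\|\Big)^2=\inf_\nu\sum_j\|\mathbf q_j\|^2/\nu_j,$$
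where $\nu$ ranges over positive probability vectors. Choose $\Gamma'$ strictly between $2NS$ and $\Gamma$. By (11) and the minimax theorem, one such $\nu$ satisfies
$$\sum_j\|\mathbf q_j\|^2/\nu_j\le\Gamma'^2\max_i\|\mathbf s_i\|^2$$
on the whole cone. By separation, the maximum can be replaced by a fixed weighted average. Since $\Gamma'<\Gamma$, we obtain a positive probability vector $\mu$ such that every dual sequence satisfies
$$\sum_jq_j^2/\nu_j\le\Gamma^2\sum_i\mu_is_i^2.\tag{12}$$

Minimize the right side of (12) minus the left side, over dual sequences starting at $k$ with a given $p_k$. The result is a nonnegative quadratic form on the subspace of attainable $p_k$. Write it as $\|R_kp_k\|^2$, where $R_k$ is a square matrix of size $d+1$ and $R_{T+1}=0$. This is a storage function in the sense of dissipative systems. Replacing the tail of a dual sequence by an optimal one gives
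$$\|R_kp_k\|^2+\sum_{j\in\mathcal J_k}q_j^2/\nu_j\le\|R_{k+1}p_{k+1}\|^2+\Gamma^2\sum_{i\in\mathcal I_k}\mu_is_i^2.$$

Hence one linear contraction maps $\big(R_{k+1}p_{k+1},(\Gamma\sqrt{\mu_i}s_i)_{i\in\mathcal I_k}\big)$ to $\big(R_kp_k,(q_j/\sqrt{\nu_j})_{j\in\mathcal J_k}\big)$, for all dual sequences that have started by stage $k$. Chaining these maps backward in time gives a matrix $H$ of operator norm at most $1$, such that
$$q_j/\sqrt{\nu_j}=\Gamma\sum_iH_{ji}\sqrt{\mu_i}\,s_i$$
from the start of the sequence on. In particular,
$$\sum_jV_j\le\Gamma\sum_{j,i}|H_{ji}|\sqrt{\nu_j\mu_i}.\tag{13}$$
The entry $H_{ji}$ vanishes if $i$ belongs to an earlier stage than $j$. The block with rows before stage $k$ and columns from stage $k$ on factors through $\mathbb R^{d+1}$, so it has rank at most $d+1$.

*Step 4: summing the entries.* The last estimate is a time-varying analogue of Boyd and Doyle's (1987) comparison of peak and root-mean-square gains.

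Partition $[0,2]$ into intervals of lengths $\nu_j$ and $\mu_i$. Order them by stage, with the indices $j$ first within each stage. Let $\mathcal K(a,b)=H_{ji}/\sqrt{\nu_j\mu_i}$ when $a$ is in the interval of $j$ and $b$ is in the interval of $i$, and let $\mathcal K=0$ elsewhere. This kernel is supported on $a<b$ and defines a contraction on $L^2[0,2]$.

For each $y$, the restriction of $\mathcal K$ to $a<y<b$ has rank at most $N$, since one stage contributes at most $d$ further rows. It is thus a sum of at most $N$ products $f(a)g(b)$ with $\|f\|_2\|g\|_2\le1$. Hilbert's inequality (Hardy et al., 1952, Theorem 316) states that
$$\iint_{a<y<b}\frac{|f(a)g(b)|}{b-a}\,da\,db\le\pi\|f\|_2\|g\|_2.$$
Therefore
$$\sum_{j,i}|H_{ji}|\sqrt{\nu_j\mu_i}=\iint|\mathcal K|=\int_0^2\iint_{a<y<b}\frac{|\mathcal K(a,b)|}{b-a}\,da\,db\,dy\le2\pi N.$$
Insert this into (13), and let $\Gamma$ decrease to $2NS$. This proves (8). ∎
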